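# A short proof of the 3-action region rule for stable bandit processes with a monotone operational plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sieb (2012) studies the allocation of scarce resources to stable, partially observable projects that can wait, be tested or receive an intervention. His main result asserts that the optimal operational plan and the index-based allocation rule have at most three action regions on every segment ordered by likelihood ratio. We show that this is false without a further hypothesis, and we give a short, self-contained proof of a corrected statement. Under the original assumptions, an optimal plan has at most four regions on such a segment, and at most three if intervening is optimal at its upper end. The 3-action region allocation rule holds under the original cost assumptions whenever the plan is monotone. A monotone optimal plan exists under a simple condition on the data, which is automatic if testing leaves the stage unchanged. The thresholds increase with the competitors' waiting times and, under restrictions on the competitors and their resource demands, with their beliefs. The proof rests on one lemma on optimal stopping, applied three times.

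**Keywords:** Partially observable Markov decision processes; Optimal stopping; Multi-armed bandit processes; Likelihood ratio order

## 1 Introduction

In the multi-armed bandit (MAB) model of Sieb (2012), decisions are taken on two levels. An operational plan prescribes waiting, a test or an intervention for each project, depending on the belief about its hidden stage. Priority indices then determine which of the prescribed actions receive resources. The main result of that paper (its Propositions 5.1 and 5.2) states that on both levels the actions occur in the order *wait, test, intervene* as the belief increases, and that the allocation thresholds are monotone in the states of the competing projects.

The original proof imports two results on partially observable Markov decision processes (POMDPs). It obtains indexability by differentiating value functions, compares several value functions, runs an induction with five cases and derives monotonicity of the index from two arguments by contradiction. We know of no other proof.

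Two observations replace this chain. First, the index is the root of one scalar equation, which displays both indexability and the influence of the waiting time. Second, although the problem that defines the index allows tests only where the plan prescribes them, *allowing tests everywhere does not change its value* under the assumptions of the main result. It is therefore an ordinary stopping problem, and the lemma that orders the operational plan also orders the index. We prove that lemma in full and use none of Sieb's lemmas.

The result cannot be proved verbatim, because two steps of the original argument fail. Sieb's Lemma 5.1 claims that intervening remains optimal when the belief increases, which can fail if a test moves the stage. His Corollary 5.1 overlooks that a competitor may release capacity when it passes from testing to intervening. We give counterexamples to the affected conclusions and prove the following.

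- **Operational plan.** Under the original assumptions there are at most four regions on an ordered segment, and four can occur. If intervening is optimal at the upper end, the claimed three regions result (Proposition 5.1 i)).
- **Monotone plans.** A monotone optimal plan exists in every model in which the claim of Sieb's Lemma 5.1 is true. Condition (A3) below guarantees this. It holds, for example, if a test leaves the stage unchanged (Proposition 5.1 ii)).
- **Allocation rule.** Suppose that a project has a monotone plan and, as in the original, no waiting costs and a test that consumes at least as much as an intervention. Then the 3-action region rule holds (Theorem 5.2). Both of Sieb's comparisons of thresholds hold if the critical index is an increasing function of the competitors' indices, with the same three assumptions on each competitor whose belief is varied. If capacity is filled greedily, the comparison in beliefs also requires that no competitor's demand falls.

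**Outline** Section 2 credits earlier work. Section 3 recalls the model, and section 4 derives the optimality equations and the index. Section 5 contains the structural results and the counterexamples.

**Notation.** The words increasing and decreasing are used in the weak sense. We write $a^+=\max\{a,0\}$ and $e_i$ for the $i$-th unit vector. A matrix is TP2 if all its $2\times2$ minors are nonnegative. For probability vectors, $y\le_{lr}x$ means that $y_jx_i\le y_ix_j$ for all $i<j$. Monotonicity in a belief always refers to this order. A set of beliefs is an upper (lower) set if its indicator function is increasing (decreasing).

## 2 Related Literature

Our tools come from the theory of index rules and from the structural theory of partially observable maintenance and stopping problems.

### Multi-armed bandit processes

The index used here is the break-even price of Whittle (1988), extended to general resource requirements by Glazebrook and Minty (2009). Reading the level sets of an index from a family of stopping problems is classical (Whittle, 1980). Rieder and Wagner (1991) and Krishnamurthy and Wahlberg (2009) prove likelihood ratio monotonicity of the Gittins index under TP2 assumptions. Apart from Sieb (2012), these are the closest predecessors of Theorem 5.1. The additional difficulty in Sieb's model is that the permitted active action, and with it the resource consumption, changes with the belief. More recently, Krishna et al. (2026) obtain threshold rules when activation reveals the state, and Meshram and Kaza (2026) obtain monotone multi-action policies when transitions and observations do not depend on the action.

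### Maintenance and stopping in a partially observable environment

Rules with four action regions are familiar from Ross (1971) and Ohnishi et al. (1986). Convexity of value functions and of stopping regions is also standard (Smallwood and Sondik, 1973; Lovejoy, 1987a). Our Lemma 5.1 is not new. It combines the filtering argument of Lovejoy (1987b), which uses the composition formula of Karlin (1968), with the usual value iteration argument for stopping problems (e.g. Sargent and Stachurski, 2024, Lemma 4.1.4). Subtracting the stopping reward from the value function, together with conditions of the type (A3), can be found in Krishnamurthy (2010). Our contributions are the reduction of Sieb's allocation problem to these tools, through (4) and (6) below, and the counterexamples.

## 3 The model

Finitely many projects share $C$ resource units per period, and rewards are discounted by $\beta\in(0,1)$. We describe one project and add a superscript $b$ only when several are compared.

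### Partially observable stage process

The project has hidden stages $1,\dots,n$ and an observable terminal stage $N=n+1$, in which nothing is earned. There are three actions:

- Waiting, $a_W$, earns nothing and consumes nothing.
- A test, $a_T$, earns a constant $s\in\mathbb R$ and consumes $c_T>0$ units.
- An intervention, $a_I$, earns $r_i$ in stage $i$, consumes $c_I>0$ units and terminates the project. Here $r_1\le\dots\le r_n$.

After waiting or testing, the project terminates with a stage-independent probability $\varpi<1$. We put $\gamma=\beta(1-\varpi)$. If the project survives a test, its stage moves according to a stochastic matrix $P$, and the new stage $j$ produces the observation $\theta\in\{1,\dots,n\}$ with probability $q_{j\theta}$.

### Belief state representation

Let $X$ be the set of probability vectors on $\{1,\dots,n\}$. In belief $x\in X$, an intervention earns $R(x)=\sum_i x_ir_i$. Given survival, the probability of the test result $\theta$ and the resulting belief are

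$$\rho(x,\theta)=(xPq)_\theta,\qquad T(x,\theta)_j=\frac{(xP)_j\,q_{j\theta}}{\rho(x,\theta)}.$$

For bounded $v:X\to\mathbb R$ we write

$$Kv(x)=\sum_{\theta:\,\rho(x,\theta)>0}\rho(x,\theta)\,v(T(x,\theta)).$$

The following assumptions, both contained in Sieb's, are in force throughout and for every project.

**(A1)** The project is stable: if it survives a period of waiting, the belief is unchanged.

**(A2)** The matrices $P$ and $q$ are TP2.

### Waiting time and penalty costs

Each project comes with an optimal operational plan $f$. Prohibitive penalty costs exclude every active action other than $f(x)$, so the allocation chooses between $f(x)$ and $a_W$. The waiting time $w\in\mathbb N_0$ grows by one if a prescribed active action is withheld, and returns to $0$ otherwise. Each period costs $k(w)$, where $k$ is bounded and increasing. Subtracting a constant from $k$ affects no decision, so we take $k(0)=0$.

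## 4 Optimization

### 4.1 Operational planning

The optimal value $V$ of a single project, without resource or waiting costs, satisfies $V=\max\{\gamma V,\,R,\,s+\gamma KV\}$. Since $\gamma<1$, we have $V\ge0$, and waiting is optimal exactly where $V=0$. Hence

$$V=\max\{R^+,\;s+\gamma KV\}.\tag{1}$$

A plan $f:X\to\{a_W,a_T,a_I\}$ is optimal if $V$ equals $0$, $s+\gamma KV$ or $R$ wherever $f$ equals $a_W$, $a_T$ or $a_I$, respectively. We order the actions by $a_W<a_T<a_I$ and call an increasing plan *monotone*.

### 4.2 Capacity allocation

#### Allocation indices

Fix an optimal plan $f$ and charge a price $\nu\in\mathbb R$ per resource unit. Let $U_\nu(x,w)$ be the optimal value of the project when the choice is between $f(x)$ and $a_W$. We leave out the current cost $k(w)$, which no action affects. By (A1), $U_\nu(x,w)=0$ if $f(x)=a_W$. Otherwise

$$U_\nu(x,w)=\max\{Q_\nu(x),\;-\beta k(w+1)+\gamma U_\nu(x,w+1)\},\tag{2}$$

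where, with $u_\nu=U_\nu(\cdot,0)$, the value of activation is

$$Q_\nu(x)=\begin{cases}s-\nu c_T+\gamma Ku_\nu(x),& f(x)=a_T,\\ R(x)-\nu c_I,& f(x)=a_I.\end{cases}\tag{3}$$

The priority index $J(x,w)$ is the price at which the two entries of (2) agree.

**Lemma 4.1.** *Let $f(x)\ne a_W$. Then $J(x,w)$ is well defined and is the unique root $\nu$ of*

$$(1-\gamma)Q_\nu(x)+\beta k(w+1)=0.\tag{4}$$

*Activation is strictly better than waiting below this price and strictly worse above it, so the project is indexable. Moreover, $J(x,w)$ is increasing in $w$.*

*Proof.* Let $\Delta(w)$ be the left side of (4). It increases in $w$. Since $U_\nu(x,w+1)\ge Q_\nu(x)$, the first entry of (2) minus the second is at most $\Delta(w)$. If $\Delta(w)\ge0$, the constant $Q_\nu(x)$ solves (2) at all waiting times $w'\ge w$. The bounded solution is unique by contraction, so the difference then equals $\Delta(w)$. In either case the difference has the sign of $\Delta(w)$.

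The reward of each policy is affine in $\nu$, with slope between $-\max\{c_T,c_I\}/(1-\beta)$ and $0$. Thus $u_\nu$ is continuous and decreasing in $\nu$. By (3), $Q_\nu(x)$ decreases continuously and strictly from $+\infty$ to $-\infty$. All claims follow. □

#### Index-based allocation rule

The *demand* $d^b$ of project $b$ is the consumption of its prescribed action. If the plan prescribes waiting, or the project has terminated, we set $J^b=-\infty$ and $d^b=0$, and the project is not activated. Sieb describes the activation of the remaining projects in two ways, which we make precise as follows.

- A *critical index rule* activates $b$ if $J^b\ge\Lambda^b$, where $\Lambda^b$ is an increasing function of the competitors' indices. This is how the critical index is treated in the proof of his Corollary 5.1.
- The *greedy rule* ranks the projects by decreasing index, with ties broken by label. It activates $b$ if $J^b>0$ and the demands of $b$ and of all projects ranked before $b$ add up to at most $C$.

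In both cases activation depends only on the indices and demands, and the following holds.

**(M)** An activated project stays activated if its index rises, if its demand falls, or if the index or the demand of a competitor falls.

We call every rule with these two properties an *index rule*. An activated project executes its plan, and all other projects wait.

## 5 Structural results

We begin with two facts about the likelihood ratio order. If $y\le_{lr}x$, summing $y_jx_i\le y_ix_j$ over $i\le m<j$ gives $\sum_{j>m}y_j\le\sum_{j>m}x_j$. So $x$ dominates $y$ stochastically, and a linear function with increasing coefficients, such as $R$, is increasing.

For $y\le_{lr}z$, the *ordered segment* $[y,z]$ consists of the beliefs $x(t)=(1-t)y+tz$ with $t\in[0,1]$. These increase with $t$, because

$$x(t)_i\,x(t')_j-x(t)_j\,x(t')_i=(t'-t)(y_iz_j-y_jz_i).$$

**Lemma 5.1.** *Let $g,h,v$ be bounded functions on $X$ with $v=\max\{g,\,h+\gamma Kv\}$. If $g$ and $h$ are both increasing, or both decreasing, then so is $v$.*

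*Proof.* Let $y\le_{lr}x$. For $j<j'$,

$$(yP)_j(xP)_{j'}-(yP)_{j'}(xP)_j=\sum_{i<i'}(y_ix_{i'}-y_{i'}x_i)(P_{ij}P_{i'j'}-P_{ij'}P_{i'j})\ge0 .$$

Thus $yP\le_{lr}xP$, and the same identity for $q$ gives $\rho(y,\cdot)\le_{lr}\rho(x,\cdot)$. By stochastic dominance, there are random variables $\Theta\le\Theta'$ with these two laws. For $\theta\le\theta'$ and $j<j'$, multiply the inequalities

$$(yP)_{j'}(xP)_j\le(yP)_j(xP)_{j'}\qquad\text{and}\qquad q_{j'\theta}\,q_{j\theta'}\le q_{j\theta}\,q_{j'\theta'}.$$

The product says that $T(y,\theta)\le_{lr}T(x,\theta')$ whenever both are defined. For increasing $\varphi$ we conclude that

$$K\varphi(y)=\mathbb E\,\varphi(T(y,\Theta))\le\mathbb E\,\varphi(T(x,\Theta'))=K\varphi(x).$$

So $K$ preserves increasing functions and, being linear, decreasing ones. The iterates of the contraction $\varphi\mapsto\max\{g,h+\gamma K\varphi\}$, started at $0$, therefore have the monotonicity of $g$ and $h$. They converge to $v$. □

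### 5.1 Action regions of the operational plan

We break ties by choosing the optimal plan

$$f^*(x)=\begin{cases}a_I,&V(x)=R(x),\\ a_W,&V(x)=0>R(x),\\ a_T,&\text{otherwise.}\end{cases}$$

The next condition is not among Sieb's assumptions, and we use it only where stated.

**(A3)** The loss $r_i-\gamma\sum_jP_{ij}r_j$ from postponing the intervention by one test is increasing in $i$.

If testing leaves the stage unchanged, the loss is $(1-\gamma)r_i$ and (A3) holds. It also holds for every $P$ if $n=2$, since the entries of $Pr$ then differ by at most $r_2-r_1$.

**Proposition 5.1.** *Assume (A1) and (A2).*

*i) On every ordered segment $[y,z]$, the plan $f^*$ selects $a_W,a_T,a_I,a_T$ on four consecutive, possibly empty intervals. If $a_I$ is optimal in $z$, the first three intervals cover the segment.*

*ii) If $\{V=R\}$ is an upper set, then $f^*$ is monotone, and so has at most the three regions $a_W,a_T,a_I$ on every ordered segment. This is the case under (A3).*

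*Proof.* By (1) and Lemma 5.1, $V$ is increasing. Hence the waiting region $\{V=0\}\cap\{R<0\}$ is a lower set, and it meets $[y,z]$ in an initial interval.

The expected reward of a fixed policy based on the observation history is linear in the initial belief, so the supremum $V$ is convex. The intervention region is the zero set of the nonnegative convex function $D=V-R$. It therefore meets $[y,z]$ in an interval, which contains $z$ if $a_I$ is optimal there. This proves i).

The first claim of ii) holds because the waiting region is a lower set. For the second, note that $KR(x)=xPr$. Subtracting $R$ from (1) gives

$$D(x)=\max\{(-R(x))^+,\;s-x(r-\gamma Pr)+\gamma KD(x)\}.\tag{5}$$

Under (A3), Lemma 5.1 shows that $D$ is decreasing. Its zero set is then an upper set. □

### 5.2 The 3-action region allocation rule

We call a project *regular* if its optimal plan $f$ is monotone, $k\equiv0$ and $c_T\ge c_I$. The last two conditions are Sieb's. The first is the property that he derives from his Lemma 5.1, and Proposition 5.1 ii) supplies it under (A3). By (4), the index of a regular project does not depend on $w$.

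**Theorem 5.1.** *Assume (A1) and (A2). The index $J$ of a regular project is increasing on $X$.*

*Proof.* Since $k\equiv0$, equation (2) says that $u_\nu=Q_\nu^+$ where $f\neq a_W$. Let $\nu\ge0$. Restricting the actions and charging for resources cannot raise the value, so $u_\nu\le V$. By (1), the value of a test satisfies

$$s-\nu c_T+\gamma Ku_\nu\le V-\nu c_T .$$

The right side is at most $0$ where $f=a_W$, and at most $R-\nu c_I$ where $f=a_I$. So a test gains nothing where it is forbidden, and on all of $X$

$$u_\nu=\max\big\{\mathbf 1_{\{f=a_I\}}\,(R-\nu c_I)^+,\;\;s-\nu c_T+\gamma Ku_\nu\big\}.\tag{6}$$

The first entry is increasing because $f$ is monotone. By Lemma 5.1, $u_\nu$ is increasing. By Lemma 4.1, $\{J>\nu\}=\{u_\nu>0\}$, which is therefore an upper set.

At price $0$, following $f$ attains $V$. Hence $u_0=V$, and where $f\ne a_W$ we have $Q_0=V\ge0$ and thus $J\ge0$. For $\nu<0$ it follows that $\{J>\nu\}=\{f\ne a_W\}$, again an upper set. As all sets $\{J>\nu\}$ are upper sets, $J$ is increasing. □

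The main result follows.

**Theorem 5.2.** *Assume (A1) and (A2) for every project, and allocate by an index rule. Let project $b$ be regular and fix the states of its competitors. Then the action assigned to $b$ is increasing in its belief and independent of its waiting time. In particular, each ordered segment has thresholds $0\le\mu_1\le\mu_2\le1$ such that the action in belief $x(t)$ is*

$$\begin{cases}a_W,&t<\mu_1,\\ a_T,&\mu_1<t<\mu_2,\\ a_I,&\mu_2<t.\end{cases}$$

*Both thresholds increase in each of the following cases.*

*a) The waiting times of the competitors increase.*

*b) The beliefs of some regular competitors increase, and either the rule is a critical index rule or no competitor with $c_T>c_I$ moves from the test region to the intervention region of its plan.*

*Proof.* Suppose that $b$ is activated in belief $y$, and let $y\le_{lr}x$. Then $f^b(x)\ge f^b(y)>a_W$. In passing from $y$ to $x$, the index does not fall, by Theorem 5.1. The demand does not rise, since $c^b_T\ge c^b_I$. By (M), $b$ is also activated in $x$, so its action is increasing. Neither its index nor its demand depends on its waiting time. With $\sup\emptyset=0$, the thresholds are

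$$\mu_1=\sup\{t:\text{the action in }x(t)\text{ is }a_W\},\qquad \mu_2=\sup\{t:\text{the action in }x(t)\text{ is not }a_I\}.$$

The competitors' indices increase in case a) by Lemma 4.1, and in case b) by Theorem 5.1. Their demands either do not fall or are ignored by the rule. By (M), the change can only replace active actions of $b$ by $a_W$. This enlarges the sets that define $\mu_1$ and $\mu_2$. □

The restriction in b) is void if $c_T=c_I$ for the competitors concerned. Monotonicity of the plan is necessary for the first claim: the critical index rule with $\Lambda^b\equiv0$ simply executes $f^b$, because $J^b\ge0$ wherever the plan is active.

### 5.3 Counterexamples to the unrestricted statements

In all three examples $\varpi=0$, $\beta=\gamma=1/2$, $k\equiv0$ and $c_T\ge c_I$. The matrices $P$ and $q$ are the 0–1 matrices of increasing maps, and such matrices are TP2. Waiting keeps the stage and yields a uniformly distributed observation in $\{1,\dots,n\}$. All matrices remain TP2 when the terminal stage is included, so Sieb's hypotheses hold literally.

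The choice $\varpi=0$ is forced by that literal reading. If $\varpi>0$, the minors involving the terminal column make all non-terminal rows of a TP2 transition matrix equal, and (A1) then leaves only $n=1$. Under our weaker assumption (A2), the examples work for any $\beta$ and $\varpi$ with $\gamma=1/2$.

**Example 5.1 (four regions).** Let $n=4$, $r=(-8,16,46,140)$ and $s=-7$. A test moves stage 3 to stage 4 and keeps the other stages. It reveals whether the new stage lies in $\{1,2\}$ or in $\{3,4\}$. A second test leaves the belief unchanged, so $V=R^+$ in every belief reached by a test.

On the ordered segment $x(t)=(1-t,\,t/2,\,t/2,\,0)$, intervening is worth $39t-8$ and testing is worth $35t-7+(8t-4)^+$. The unique optimal action is

$$a_W\text{ on }[0,\tfrac15),\qquad a_T\text{ on }(\tfrac15,\tfrac14),\qquad a_I\text{ on }(\tfrac14,\tfrac34),\qquad a_T\text{ on }(\tfrac34,1].$$

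This refutes Sieb's Lemma 5.1 and the first sentence of his Proposition 5.1. It also shows that the number four in our Proposition 5.1 i) is sharp.

On the allocation level, it does not even suffice that the segment ends in an intervention.

**Example 5.2 (a decreasing index).** Let $n=4$, $r=(0,4,4,9)$, $s=0$ and $c_T=c_I=1$. A test moves stage $i$ to $\min\{i+1,4\}$ and reveals it. In $e_1,\dots,e_4$ the values are $2,\,4,\,9/2,\,9$, and the unique optimal actions are $a_T,a_I,a_T,a_I$.

On $[e_1,e_2]$, testing is worth $2+t/4$ and intervening is worth $4t$. So the plan tests for $t<8/15$. It intervenes for $t>8/15$, where $J=4t>2$. For $0\le\nu\le3$ we have $u_\nu(e_2)=4-\nu$ and $u_\nu(e_3)=(9-3\nu)/2$. For $t<8/15$ this gives

$$Q_\nu(x(t))=\frac{8+t-(6+t)\nu}{4},\qquad J(x(t))=\frac{8+t}{6+t}.$$

The index decreases strictly in $t$ on this interval. With critical index $33/25$, the project is tested on $[0,\frac14]$, waits on $(\frac14,\frac8{15})$ and receives the intervention on $(\frac8{15},1]$. This refutes Sieb's Theorem 5.2 and the order of the regions in his Proposition 5.2.

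**Example 5.3 (a competitor releases capacity).** Apply the greedy rule with $C=2$ to two projects with $n=2$, $s=0$ and identity matrices $P$ and $q$. Project $b$ has $r=(1/3,1/3)$ and $c_T=c_I=1$. Its competitor has $r=(-4,4)$, $c_T=2$ and $c_I=1$. Both satisfy (A3) and are regular with the plan $f^*$.

Project $b$ always requests an intervention and has index $1/3$. In belief $(1/2,1/2)$ the competitor requests a test, with $Q_\nu=-2\nu+(4-\nu)/4$ for $0\le\nu\le4$. Its index is $4/9$, so it takes the whole capacity and $b$ waits in every belief. In the larger belief $e_2$ the competitor has index $4$ but needs only one unit, so $b$ is activated in every belief. Both thresholds of $b$ fall from $1$ to $0$. Hence the restriction in Theorem 5.2 b) cannot be dropped for the greedy rule.

## 6 Conclusion

For stable projects with TP2 tests, the structure of both decision levels comes from three stopping equations of the same form. Equation (1) makes the waiting region a lower set. Equation (5) makes the intervention region an upper set under (A3). Equation (6) makes the index of a regular project increasing. Together with the index equation (4), they yield Sieb's 3-action region rule and its monotone thresholds in the form of Theorem 5.2. The two qualifications that we add, a monotone plan and a restriction on falling demands, concern cases in which the original statement is false.
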